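\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Modes versus Cluster Size]{Modes versus Cluster Size in the Compositional Construction of Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The max-type small-gain construction builds a control barrier function as a maximum of functions of single subsystems. We study how far it can be improved by letting the local functions depend on overlapping clusters of $k$ subsystems, and by switching among $M$ such maxima, called modes. For every $\gamma>1$, we construct linear networks of $N$ scalar subsystems with bounded degree, gains at most $\gamma$, and contracting Euclidean norm, on which either extension alone fails: one mode requires $k=\Omega(N)$, and bounded clusters require $M=2^{\Omega(N)}$. Together, the two extensions are exponentially stronger. Every sum-type control barrier function that contracts by a factor $\kappa<1$ can be converted, with the same policy, into one with $\ln M=O(N\theta^k+\ln(2N/k))$, for any fixed $\theta\in(\kappa,1)$. A fully connected nonlinear network shows that this is false for every $\theta<\kappa$. Thus, in the worst case over this class, the cluster size at which polynomially many modes begin to suffice is asymptotically $\ln N/\ln(1/\kappa)$. The lower bounds are proved for autonomous networks and allow arbitrary local functions and switching rules.
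\end{abstract}

\maketitle

\section{Introduction}
Control barrier functions certify safety without discretizing the state set, but searching for them becomes expensive in high dimension. Jagtap, Swikir, and Zamani \cite{JSZ} address this difficulty for interconnected systems. They split a co-B\"uchi specification into tasks of the form ``runs starting in $X_a$ avoid $X_b$'', certify each task by a function
\begin{equation}\label{eq:jsz}
\B(x)=\max_{i}\varphi_i^{-1}\circ\B_i(x_i),
\end{equation}
and switch among the resulting controllers with a finite automaton. The construction of \eqref{eq:jsz} requires a small-gain condition in the style of \cite{DRW}. Related small-gain results for safety appear in \cite{Bieker,WLJ}, and sums of local functions are used in \cite{Bieker,AZJ1}.

It is remarked in \cite{JSZ} that the small-gain condition is tight for stability. That statement concerns what follows from the gains alone. It leaves open whether a safe network that slightly violates the condition has a slightly richer certificate. The architecture of \cite{JSZ} suggests two ways to enrich it. The local functions could depend on overlapping clusters of $k$ subsystems. Alternatively, the automaton could devote $M$ modes to a single task, each with its own maximum.

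Both ideas have precedents. In program verification, the first corresponds to the hierarchy of thread-modular proofs in \cite{HMP}, and the second is related to Cartesian abstraction with exception sets \cite{MPR}. For monotone systems, Alavi, Zamani, and Jafarpour \cite[Appendix F]{AZJ2} represent barrier certificates as minima of max-separable functions. On the negative side, \cite{DIRR} gives stable monotone systems without separable Lyapunov functions, and \cite{AJ} shows that switched linear systems can require Lyapunov functions with arbitrarily many pieces. We are not aware of earlier bounds that relate $M$ and $k$ to the number $N$ of subsystems.

This work provides such bounds. We first give a composition rule that replaces a sum of local barrier functions, contracting by a factor $\kappa<1$, with a certificate satisfying
\[
\ln M=O\big(N\theta^k+\ln(2N/k)\big)\qquad\text{for any fixed }\theta\in(\kappa,1)
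\]
(Theorem \ref{thm:upper}). Clusters of size $O(\ln N)$ and polynomially many modes therefore suffice. They also suffice, with no separability assumption, for uniformly exponentially stable networks of bounded degree with a large enough constant safety margin (Corollary \ref{cor:stable}).

We then construct two families of networks that limit any further improvement. The first is linear, has bounded degree, and violates the small-gain condition by an arbitrarily small amount, while $\sum_ix_i^2$ contracts as fast as we like. Even if the unsafe set is arbitrarily far away, it requires $M=\Omega(N/k)$ and, for $k$ up to a small multiple of $N$, $\ln M\ge N2^{-O(k)}$ (Theorem \ref{thm:linear}). The second is nonlinear and fully connected, and shows that $\kappa$ is the exact base of the exponential (Theorem \ref{thm:sharp}). Both families are autonomous, so the obstruction lies in the form of the certificate.

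The combinatorial source of the logarithmic threshold is known from depth-three Boolean circuits for approximate majority. Ajtai \cite{Ajtai} constructed such circuits with logarithmic bottom fan-in, and Viola \cite{Viola} showed that this order is necessary; see also \cite{Cook}. Lemmas \ref{lem:hyper} and \ref{lem:subcube} adapt their ideas. We also use the closure operation on expanders from proof complexity \cite{AR}. Two further steps are needed for barrier functions. The upper bound must treat real values of all magnitudes at once. The lower bound has no prescribed function to work with, since a certificate may use any invariant set, however large. We show that the dynamics force every invariant set of low complexity to contain larger and larger cubes.

\section{Notation and Preliminaries}
\subsection{Notation}
We write $\N$ for the non-negative integers and $[a;b]$ for the integers from $a$ to $b$. The infinity norm is $\|\cdot\|$ and the Euclidean norm is $\|\cdot\|_2$. The all-ones vector is $\one$, the indicator vector of a set $T$ is $\one_T$, and $x_S=(x_i)_{i\in S}$. For every real $s>0$,
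\begin{equation}\label{eq:binom}
\sum_{j\le s}\binom Nj\le \exp\big(2\sqrt{Ns}\big).
\end{equation}
For $s\le N$ this follows from the usual bound $(eN/s)^s$ and from $1+\ln z\le2\sqrt z$. For $s>N$ the sum is $2^N$.

\subsection{Interconnected Control Systems}
Consider subsystems $x_i^+=f_i(x_i,u_i,w_i)$, $i\in[1;N]$, with states $x_i\in X_i$ and external inputs $u_i\in U_i$. The internal input $w_i$ consists of states of other subsystems. Their interconnection is $\sys=(X,U,f)$, with $X=\prod_iX_i$, $U=\prod_iU_i$, and $x^+=f(x,u)$. It has \emph{degree at most $d$} if each $f_i$ depends on the states of at most $d$ subsystems. It is \emph{autonomous} if $U$ is a singleton, in which case we write $x^+=f(x)$. As in \cite{JSZ}, a task is given by product sets $X_a=\prod_iX_{ai}$ and $X_b=\prod_iX_{bi}$.

\subsection{Classes of Control Barrier Functions}
The following definition combines the conditions of \cite[Definition 3.1 and Proposition 3.2]{JSZ}.

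\begin{definition}
A function $\B:X\to\R_{\ge0}$ is a control barrier function if there are $\epsilon>0$ and a policy $\mathbf u:X\to U$ such that $\B\le\epsilon$ on $X_a$, $\B>\epsilon$ on $X_b$, and $\B(f(x,\mathbf u(x)))\le\B(x)$ on $X$. It has rate $\kappa\in(0,1)$ if, moreover, $\B(f(x,\mathbf u(x)))\le\kappa\B(x)$ on $X$.

A control barrier function is of sum type if it equals $\sum_i\B_i(x_i)$, where $\B_i\ge0$, and $\B_i\le\epsilon_i$ on $X_{ai}$ for constants $\epsilon_i>0$ with $\sum_i\epsilon_i=\epsilon$.
\end{definition}

\begin{definition}\label{def:type}
A function on a product of $N$ sets is of type $(M,k)$ if it can be written as
\[
\B(x)=\min_{q\in[1;M]}\ \max_{S\subseteq[1;N],\,|S|\le k}\B_{q,S}(x_S)
\]
with arbitrary functions $\B_{q,S}$. We call $q$ a mode and $S$ a cluster.
\end{definition}

Thus \eqref{eq:jsz} is of type $(1,1)$. Our lower bounds use only the structure of one sublevel set, which we describe next.

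\begin{definition}
A subset $C$ of a product set is $k$-local if every $x\notin C$ has a witness: a set $S$ of at most $k$ coordinates such that no $y\in C$ satisfies $y_S=x_S$.

An $(M,k)$-invariant is a union $C=C_1\cup\dots\cup C_M$ of $k$-local subsets of $X$ such that $X_a\subseteq C$, $C\cap X_b=\emptyset$, and every $x\in C$ has an input $u$ with $f(x,u)\in C$.
\end{definition}

\begin{remark}\label{rem:hybrid}
If $\B$ is a control barrier function of type $(M,k)$, then $\{\B\le\epsilon\}$ is an $(M,k)$-invariant. Hybrid certificates are covered as well. Suppose each of $M$ automaton states carries a $k$-local set disjoint from $X_b$, these sets cover $X_a$, and each closed-loop step from one of them ends in one of them. Their union is an $(M,k)$-invariant, even if the switching rule reads the entire state.
\end{remark}

\subsection{Problem Definition}
\begin{problem}\label{prob}
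Let $M^*(N,k,\kappa)$ be the least $M$ with the following property: whenever a task for an interconnection of $N$ subsystems has a sum-type control barrier function of rate $\kappa$, it has a control barrier function of type $(M,k)$. Determine the growth of $M^*(N,k,\kappa)$.
\end{problem}

The answer is given in Theorem \ref{thm:main}.

\section{Compositional Construction with Modes and Clusters}
In this section, we approximate a sum of $N$ non-negative numbers by a function of type $(M,k)$. We begin with counting, using random constraints as in \cite{Ajtai}. Given a family $H$ of sets, we call a set \emph{$H$-free} if it contains no member of $H$.

\begin{lemma}\label{lem:hyper}
For every $\theta\in(0,1)$ there is $K>0$ such that the following holds. For all $s>0$ and $1\le k\le N$ there is a random family $H$ of nonempty subsets of $[1;N]$, each of size at most $k$, such that
\begin{enumerate}
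\item[(i)] for every outcome, all $H$-free sets have at most $s/\theta$ elements;
\item[(ii)] each fixed $T$ with $|T|\le s$ is $H$-free with probability at least
\[
\exp\big(-K\theta^k(\sqrt{Ns}+k)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=\lfloor s/\theta\rfloor+1$. If $m>N$, take $H=\emptyset$. If $m\le k$, take all $m$-element sets. In the remaining case $k<m\le N$, and hence $m\le2s/\theta$. Put
\[
\Lambda=\ln\binom Nm+k\ln\frac1\theta,\qquad \nu=\frac{\Lambda}{(1-\theta)\binom mk}.
\]
Let $H'$ contain each $k$-element set independently with probability $1-e^{-\nu}$. If no $m$-element set is $H'$-free, let $H=H'$. Otherwise let $H$ consist of all $k$-element sets. Then (i) holds.

Since $|T|<\theta m$, we have $\binom{|T|}k\le\theta^k\binom mk$. Thus $T$ is $H'$-free with probability at least $\exp(-\theta^k\Lambda/(1-\theta))$. Condition on this event. Every $m$-element set has at least $(1-\theta)\binom mk$ subsets of size $k$ that are not contained in $T$, so it is $H'$-free with conditional probability at most $e^{-\Lambda}$. By a union bound, $H=H'$ with conditional probability at least $1-\theta^k\ge\exp(-\theta^k/(1-\theta))$. Finally, $\Lambda\le2\sqrt{2Ns/\theta}+k\ln(1/\theta)$ by \eqref{eq:binom}. This gives (ii).
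\end{proof}

We apply the lemma at a geometric sequence of thresholds. A mode records approximately how the sum is distributed among the thresholds, together with one family of constraints for each threshold.

\begin{proposition}\label{prop:phi}
Let $\theta\in(0,1)$ and $\lambda>1/\theta$. There is $K>0$ such that, for all $1\le k\le N$, there is a continuous $\Phi:\R^N_{\ge0}\to\R_{\ge0}$ of type $(M,k)$ with
\[
\sum_ib_i\le\Phi(b)\le\lambda\sum_ib_i\quad\text{for all }b,\qquad \ln M\le K\big(N\theta^k+\ln(2N/k)\big).
\]
\end{proposition}

\begin{proof}
Implied constants depend only on $\theta$ and $\lambda$. Choose $\delta\in(0,1/2)$ with $\delta+(1+2\delta)/\theta\le\lambda$. Let $t_\ell=\delta(1+\delta)^\ell/N$ for $\ell\in\N$, and let $L$ be the first index with $t_L\ge1/k$. Then $1\le L=O(\ln(2N/k))$, and so $kL=O(N)$.

\emph{Profiles.} Put $T_\ell(b)=\{i:b_i>t_\ell\}$ and
\[
\mu_\ell(b)=\delta t_\ell|T_\ell(b)|\quad(\ell<L),\qquad \mu_L(b)=\sum_{i\in T_L(b)}(b_i-t_L).
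\]
The contribution of coordinate $i$ to $\sum_{\ell=0}^L\mu_\ell(b)$ is $0$ if $b_i\le t_0$. It is $t_{j+1}-t_0$ if $t_j<b_i\le t_{j+1}$ with $j<L$, and it is $b_i-t_0$ if $b_i>t_L$. Therefore
\begin{equation}\label{eq:layers}
\sum_ib_i-\delta\le\sum_{\ell=0}^L\mu_\ell(b)\le(1+\delta)\sum_ib_i.
\end{equation}
A \emph{profile} is a vector $(\hat\mu_0,\dots,\hat\mu_L)$ of positive integer multiples of $\delta/(L+1)$ whose sum is at most $1+2\delta$. A profile is determined by its set of partial sums, so there are at most $2^{2(L+1)/\delta}=(2N/k)^{O(1)}$ profiles. If $\sum_ib_i=1$, then \eqref{eq:layers} and rounding up give a profile with $\mu_\ell(b)\le\hat\mu_\ell$ for all $\ell$.

\emph{Constraints.} Fix a profile. For $\ell<L$ put
\[
s_\ell=\hat\mu_\ell/(\delta t_\ell)\le2N\delta^{-2}(1+\delta)^{-\ell}.
\]
Then $\sum_{\ell<L}(\sqrt{Ns_\ell}+k)=O(N)$. Call a tuple of sets $(T_\ell)_{\ell<L}$ admissible if $|T_\ell|\le s_\ell$ for all $\ell$. Draw independent families $H_\ell$ from Lemma \ref{lem:hyper} with $s=s_\ell$. We say that the draw accepts the tuple if each $T_\ell$ is $H_\ell$-free.

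By \eqref{eq:binom} and Lemma \ref{lem:hyper}, there is a constant $K_1\ge1$ such that there are at most $e^{K_1N}$ admissible tuples, each accepted with probability at least $e^{-y}$, where $y=K_1N\theta^k$. Consequently, there exist $n$ draws that together accept all admissible tuples as soon as
\[
e^{K_1N}(1-e^{-y})^n<1.
\]
If $y\le\theta^{k/2}$, then $1-e^{-y}\le\theta^{k/2}$, and $n=O(N/k)$ suffices. Otherwise we take $n=\lfloor K_1Ne^y\rfloor+1$. In that case $\theta^{-k/2}<K_1N$, so $k=O(\ln(2N))$ and hence $\ln(2N)=O(\ln(2N/k))$. In both cases
\[
\ln n=O\big(N\theta^k+\ln(2N/k)\big).
\]

\emph{Modes.} A mode $q$ consists of a profile and one of its $n$ draws. The number of modes satisfies the required bound. Let $H_L$ be the family of all $k$-element sets, and define
\[
g_q(b)=\max\left\{\max_{\ell\in[0;L],\,S\in H_\ell}\frac{\min_{i\in S}b_i}{t_\ell},\ \ \max_{|S|\le k}\frac{\sum_{i\in S}b_i}{\hat\mu_L+|S|t_L}\right\}.
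\]
This function is continuous, positively homogeneous, and of type $(1,k)$.

Suppose $g_q(b)\le1$. Then every $T_\ell(b)$ is $H_\ell$-free. Hence $\mu_\ell(b)\le\hat\mu_\ell/\theta$ for $\ell<L$, and $|T_L(b)|<k$. Taking $S=T_L(b)$ in the last maximum gives $\mu_L(b)\le\hat\mu_L$. By \eqref{eq:layers}, $\sum_ib_i\le\delta+(1+2\delta)/\theta\le\lambda$.

Conversely, suppose $\sum_ib_i=1$. Choose a profile with $\mu_\ell(b)\le\hat\mu_\ell$ for all $\ell$. The tuple $(T_\ell(b))_{\ell<L}$ is admissible, so some draw accepts it. Also $|T_L(b)|<k$, because $t_L\ge1/k$, and $\sum_{i\in S}(b_i-t_L)\le\mu_L(b)\le\hat\mu_L$ for every $S$. Thus $g_q(b)\le1$ for the corresponding mode.

By homogeneity, $\Phi=\lambda\min_qg_q$ has the stated properties.
\end{proof}

The next theorem is the resulting composition rule. It keeps the policy, so a decentralized controller remains decentralized.

\begin{theorem}\label{thm:upper}
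Let $0<\kappa<\theta<1$. There are $K>0$ and $\kappa'<1$, depending only on $\kappa$ and $\theta$, such that the following holds. If a task has a sum-type control barrier function of rate $\kappa$, then for every $k\in[1;N]$ it has a control barrier function of type $(M,k)$ and rate $\kappa'$, with the same policy and with
\[
\ln M\le K\big(N\theta^k+\ln(2N/k)\big).
\]
\end{theorem}

\begin{proof}
Let $V=\sum_i\B_i$ be the given function. Choose $\lambda\in(1/\theta,1/\kappa)$, take $\Phi$ from Proposition \ref{prop:phi}, and add one mode:
\[
\B(x)=\min\Big\{\Phi\big(\B_1(x_1),\dots,\B_N(x_N)\big),\ \epsilon\max_i\frac{\B_i(x_i)}{\epsilon_i}\Big\}.
\]
Since $\sum_i\epsilon_i=\epsilon$, the second entry is at least $V(x)$. Therefore $V\le\B\le\lambda V$. On $X_a$ the second entry is at most $\epsilon$, and on $X_b$ we have $\B\ge V>\epsilon$. Finally,
\[
\B(f(x,\mathbf u(x)))\le\lambda\kappa V(x)\le\lambda\kappa\B(x),
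\]
so we may take $\kappa'=\lambda\kappa$.
\end{proof}

For networks of bounded degree, the sum can be obtained from stability by the standard summation along trajectories.

\begin{corollary}\label{cor:stable}
Let $\sys$ be autonomous and of degree at most $d$, with $N\ge2$ and $X_i\subseteq\R^{n_i}$. Let $W(x)=\sum_i\|x_i\|^p$, where $p\ge1$. Assume that $W(f^t(x))\le c_0\rho^tW(x)$ for all $x$ and $t$, where $\rho\in(0,1)$. There is $K$, depending only on $d,c_0,\rho$, such that the following holds. If $W\le\epsilon$ on $X_a$ and $W>K\epsilon$ on $X_b$ for some $\epsilon>0$, then there is a control barrier function of type $(M,k)$ with $M\le N^K$ and $k\le K\ln N$.
\end{corollary}

\begin{proof}
Fix $\rho<\kappa<\theta<1$, $\lambda\in(1/\theta,1/\kappa)$, and an integer $T\ge1$ with $c_0\rho^T\le\kappa^T$. Put
\[
b_i(x)=\sum_{t=0}^{T-1}\kappa^{-t}\|f^t(x)_i\|^p,\qquad V=\sum_ib_i.
\]
Then $W\le V\le c_0W/(1-\rho/\kappa)$, and
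\[
V(f(x))=\kappa\big(V(x)-W(x)+\kappa^{-T}W(f^T(x))\big)\le\kappa V(x).
\]
Apply Proposition \ref{prop:phi} with cluster size $k_0=\min\{N,\lceil\ln N/\ln(1/\theta)\rceil\}$. Since $N\theta^{k_0}$ is bounded, it gives $N^{O(1)}$ modes. The function $\B=\Phi(b_1,\dots,b_N)$ satisfies $V\le\B\le\lambda V$ and $\B\circ f\le\lambda\kappa\B$. It separates $X_a$ from $X_b$ if $K\ge\lambda c_0/(1-\rho/\kappa)$. Each $b_i$ depends on at most $\sum_{t<T}d^t$ subsystems, so the clusters of $\B$ have size $O(k_0)$.
\end{proof}

\begin{remark}
Definition \ref{def:type} does not limit the number of clusters in a mode. If $k$ is at least a sufficiently large multiple of $\ln(2N)$, however, there is a $\Phi$ with $N^{O(1)}$ modes that can be evaluated with $N^{O(1)}$ arithmetic operations and comparisons.

To see this, modify the case $k<m\le N$ of Lemma \ref{lem:hyper}. Assign the indices independently and uniformly to $P=\lceil s/(\theta(k-1))\rceil\le N$ buckets. Let $H$ consist of the $h$-element subsets of buckets, where $h=\lfloor s/(\theta P)\rfloor+1$ lies in $[(k-1)/2,k]$. An $H$-free set has at most $P(h-1)\le s/\theta$ elements. A bucket receives fewer than $\theta h$ elements of $T$ on average. By the Chernoff bound, it receives at least $h$ with probability at most $(\theta e^{1-\theta})^h$. A union bound over at most $NL$ buckets shows that a draw accepts each admissible tuple with probability at least $1/2$, so $O(N)$ draws per profile suffice. The max--min over a bucket is its $h$-th largest entry, and the last maximum in $g_q$ is also found by sorting.
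\end{remark}

\section{Lower Bounds: Two Case Studies}
Both constructions use the following restriction lemma, which is in the spirit of \cite{Viola}. Let $\Pp_p$ be the product measure on $\{0,1\}^n$ under which each coordinate equals $1$ with probability $p\in(0,1)$. A subcube is obtained by fixing some coordinates and leaving the others free.

\begin{lemma}\label{lem:subcube}
Let $w\ge1$ be an integer.
\begin{enumerate}
\item[(i)] If $\{0,1\}^n$ is covered by $M$ sets that are $w$-local, then one of them contains a subcube with at most $\min\{(M-1)w,\ w2^w\ln M\}$ fixed coordinates.
\item[(ii)] Every nonempty $w$-local set $P\subseteq\{0,1\}^n$ contains a point with at most $wp^{-w}\ln(1/\Pp_p(P))$ zeros.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be $w$-local, let $Q$ be a subcube meeting $P$, and let $z\in Q\setminus P$. Split $Q$ according to the values of the free coordinates in a witness for $z$. The part containing $z$ misses $P$. If this part has conditional probability at least $\beta$, then some other part $Q'$ satisfies
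\[
\Pp_p(P\mid Q')\ge\frac{\Pp_p(P\mid Q)}{1-\beta}\ge e^\beta\,\Pp_p(P\mid Q).
\]
Starting from $\{0,1\}^n$, such a step can be taken at most $\beta^{-1}\ln(1/\Pp_p(P))$ times. Each step fixes at most $w$ coordinates.

For (ii), always take for $z$ the point of $Q$ whose free coordinates all equal $1$, and use $\beta=p^w$. The process stops only when this point belongs to $P$.

For the second bound in (i), take $p=1/2$, a member $P$ of the cover with measure at least $1/M$, any $z\in Q\setminus P$, and $\beta=2^{-w}$. The process stops only when $Q\subseteq P$. For the first bound, go through the members of the cover in turn. If the current subcube lies in the current member, stop. Otherwise, fixing the coordinates of one witness gives a subcube that misses this member. After $M-1$ such steps, the subcube lies in the last member.
\end{proof}

\subsection{A Sparse Linear Network at the Small-Gain Boundary}
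In this subsection $X_i=\R$, and the task is
\begin{equation}\label{eq:task}
X_a=[-1,1]^N,\qquad X_b=\big((-\infty,-R]\cup[R,\infty)\big)^N,\qquad R>1.
\end{equation}
A state is unsafe only if all subsystems are out of range at once.

\begin{theorem}\label{thm:linear}
For all $\gamma>1$ and $\kappa\in(0,1)$ there are $d\in\N$ and $c>0$ such that, for every sufficiently large $N$, there is a network $x^+=Ax$ of degree at most $d$ with the following properties for every $R>1$:
\begin{enumerate}
\item[(i)] $|(Ax)_i|\le\gamma\max_{j\ne i}|x_j|$ for all $i$ and $x$;
\item[(ii)] $\sum_ix_i^2$ is a sum-type control barrier function of rate $\kappa$ for \eqref{eq:task};
\item[(iii)] every $(M,k)$-invariant for \eqref{eq:task} with $1\le k\le cN$ satisfies
\[
M>cN/k\qquad\text{and}\qquad\ln M>cN4^{-dk}.
\]
\end{enumerate}
\end{theorem}

We first construct the interconnection. Let $d\ge100$ be the square of an even integer, and fix signs $e_1,\dots,e_d\in\{-1,1\}$ with $\sum_je_j=6\sqrt d$. Given permutations $\pi_1,\dots,\pi_d$ of $[1;N]$, define
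\begin{equation}\label{eq:A}
(Gx)_i=\sum_{j=1}^de_jx_{\pi_j(i)},\qquad A=\frac\gamma dG,\qquad\Gamma(I)=\bigcup_{j=1}^d\pi_j(I).
\end{equation}
Both $G$ and its transpose map $\one$ to $6\sqrt d\,\one$. In particular, $G$ preserves $\one^\perp$.

\begin{lemma}\label{lem:expander}
Let $\alpha=1/(16e\,d^22^d)$. For all sufficiently large $N$, the permutations can be chosen without fixed points and such that
\begin{align}
|\Gamma(I)|&\ge(d-2)|I| &&\text{whenever }|I|\le\alpha N,\label{eq:exp}\\
\|Gx\|_2&\le3\sqrt d\,\|x\|_2 &&\text{whenever }x\perp\one.\label{eq:spec}
\end{align}
\end{lemma}

\begin{proof}
Choose the permutations independently and uniformly. By \cite[Theorem 3]{BC}, the norm on $\one^\perp$ of a fixed polynomial in their matrices converges in probability to the norm of the same polynomial in free generators $g_1,\dots,g_d$, acting on $\ell^2$ of the free group. The norm of $\sum_jg_j$ is $2\sqrt{d-1}$ \cite{AO}. Conjugating by multiplication with the character $g_j\mapsto e_j$ shows that the signs do not change it. Hence \eqref{eq:spec} holds with probability tending to one.

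For a set $I$ of size $s\le\alpha N$, reveal the $ds$ values $\pi_j(i)$, $i\in I$, one at a time. Each repeats an earlier value with conditional probability at most $ds/(N-s)\le2ds/N$. A violation of \eqref{eq:exp} requires at least $2s$ repetitions. The probability that \eqref{eq:exp} fails is therefore at most
\[
\sum_{1\le s\le\alpha N}\Big(\frac{eN}s\Big)^s2^{ds}\Big(\frac{2ds}N\Big)^{2s}\le\sum_{s\ge1}4^{-s}=\frac13.
\]
Thus some choice satisfies both conditions.

The bipartite graph of pairs $(i,i')$ with $i\notin\Gamma(\{i'\})$ has minimum degree at least $N-d\ge N/2$. By Hall's theorem, it has a perfect matching $i\mapsto\pi(i)$. Replacing each $\pi_j$ by $\pi_j\circ\pi$ removes all fixed points. This only permutes the rows of $G$, and it preserves both conditions.
\end{proof}

Fix such permutations. A \emph{cube} with center $a\in\R^N$, radius $r>0$, and fixed set $Z\subseteq[1;N]$ is the finite set
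\[
\{a+r\sigma:\ \sigma_l=0\text{ for }l\in Z,\ \ \sigma_l\in\{-1,1\}\text{ for }l\notin Z\}.
\]
The next lemma is the key step. A $k$-local set that contains the image of a cube must contain a new cube, whose radius has been multiplied by almost $\gamma$ and whose fixed set is at most half as large.

\begin{lemma}\label{lem:growth}
Let $1\le k\le\alpha N/2$, and let $Q$ be a cube with radius $r$ and fixed set $Z$, where $|Z|\le\alpha N$. There is a cube $Q'$ with radius $\gamma(1-17/d)r$ and at most $|Z|/2$ fixed coordinates such that, for every $y\in Q'$ and every $S$ with $|S|\le k$, some $x\in Q$ satisfies $(Ax)_S=y_S$.
\end{lemma}

\begin{proof}
Let $J$ be a largest set with $|J|\le\alpha N$ and $|\Gamma(J)\setminus Z|\le(d-4)|J|$; the empty set satisfies these conditions. By \eqref{eq:exp}, $(d-2)|J|-|Z|\le(d-4)|J|$, so $|J|\le|Z|/2\le\alpha N/2$. Put $Z'=Z\cup\Gamma(J)$. Every nonempty $I$ that is disjoint from $J$ and has at most $k$ elements satisfies
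\[
|\Gamma(I)\setminus Z'|>(d-4)|I|,
\]
since otherwise $J\cup I$ would contradict the choice of $J$.

Consider the indices outside $Z'$ that equal $\pi_j(i)$ for exactly one pair $(i,j)\in I\times[1;d]$. Their number is at least $2|\Gamma(I)\setminus Z'|-d|I|>(d-8)|I|$. Hence some $i\in I$ accounts for at least $d-8$ of them. Place this $i$ last and repeat with $I\setminus\{i\}$. We obtain an ordering of $I$ and sets $D_i\subseteq\Gamma(\{i\})\setminus Z'$ with $|D_i|\ge d-8$. Each element of $D_i$ occurs exactly once among $\pi_1(i),\dots,\pi_d(i)$, and it does not belong to $\Gamma(\{i'\})$ for any earlier $i'$.

Now restrict $Q$ by fixing the signs in $Z'\setminus Z$ arbitrarily. This gives a cube with fixed set $Z'$ and some center $a'$. Its points $x=a'+r\sigma$ satisfy
\[
Ax=Aa'+\frac{\gamma r}d\,G\sigma.
\]
For $i\in J$ we have $(G\sigma)_i=0$, and we put $\eta_i=0$. For $i\notin J$, the parity of the integer $(G\sigma)_i$ does not depend on the free signs. Choose $\eta_i\in\{0,1\}$ so that $\eta_i\pm(d-17)$ have this parity. Let $Q'$ have center $Aa'+(\gamma r/d)\eta$, radius $(\gamma r/d)(d-17)$, and fixed set $J$.

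Given $y\in Q'$ and $S$, put $I=S\setminus J$. We must choose the signs so that each $(G\sigma)_i$, $i\in I$, takes a prescribed value, which has the right parity and absolute value at most $d-16$. Treat the elements of $I$ in the order constructed above. When $i$ is reached, the signs in $D_i$ are still unassigned. First assign all other unassigned signs in $\Gamma(\{i\})\setminus Z'$ arbitrarily. At most eight terms of $(G\sigma)_i$ have their index outside $D_i$. The amount still to be supplied therefore has absolute value at most $d-8\le|D_i|$, and it has the parity of $|D_i|$. The signs in $D_i$ can be chosen to supply it exactly. Later steps do not change $(G\sigma)_i$. Assigning the remaining signs arbitrarily gives the required $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Choose $d\ge100$, the square of an even integer, so large that
\[
36\gamma^2/d\le\kappa\qquad\text{and}\qquad\gamma^n\ge\sqrt d,\quad\text{where }n=\lfloor d/40\rfloor.
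\]
Take $A$ from \eqref{eq:A} and Lemma \ref{lem:expander}. Put $c=\alpha/(2d)$, $g=1-17/d$, and $\omega=6\gamma/\sqrt d$.

Property (i) holds because the permutations have no fixed points. We have $A\one=\omega\one$, and $A$ has Euclidean operator norm at most $\omega/2$ on the invariant subspace $\one^\perp$. Hence $\|Ax\|_2^2\le\omega^2\|x\|_2^2\le\kappa\|x\|_2^2$. Taking $\epsilon_i=1$ gives (ii).

For (iii), let $C=C_1\cup\dots\cup C_M$ be an $(M,k)$-invariant with $k\le cN$, and suppose that one of the two inequalities fails. Since $dk\le2^{dk}$, we then have
\begin{equation}\label{eq:budget}
\min\{(M-1)dk,\ dk\,2^{dk}\ln M\}\le\alpha N/2.
\end{equation}
We claim that, for every $t\in\N$, the set $C$ contains a cube $Q_t$ with radius $(\gamma g)^t$ and at most $\alpha N/2$ fixed coordinates, all of whose points satisfy $\|x\|\le\gamma^t$.

Start with $Q_0=\{-1,1\}^N\subseteq X_a$. Given $Q_t$, invariance shows that the sets $\{x\in Q_t:Ax\in C_q\}$ cover $Q_t$. They are $dk$-local in the free signs, because a witness $S$ for $Ax$ gives the witness $\Gamma(S)$ for $x$. By Lemma \ref{lem:subcube}(i) and \eqref{eq:budget}, there are a mode $q$ and a subcube $Q\subseteq Q_t$, with at most $\alpha N$ fixed coordinates in total, such that $AQ\subseteq C_q$. Let $Q_{t+1}$ be the cube $Q'$ of Lemma \ref{lem:growth}. On any $k$ coordinates, each of its points agrees with a point of $AQ\subseteq C_q$. It therefore has no witness, and $Q_{t+1}\subseteq C_q$. Using single coordinates and (i) gives $\|y\|\le\gamma^{t+1}$ on $Q_{t+1}$. This proves the claim.

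It remains to make all coordinates large at once. Let $\tau\in\N$ and $t=n\tau$. Consider the two points of $Q_t$ whose free signs are all equal. Their coordinate means differ by at least $(\gamma g)^t$, so one of them, say $x$, has mean $\bar x$ with $|\bar x|\ge(\gamma g)^t/2$. We have
\[
\|A^\tau x-\omega^\tau\bar x\one\|_2\le(\omega/2)^\tau\|x\|_2\le(\omega/2)^\tau\sqrt N\gamma^t.
\]
Bernoulli's inequality gives $g^n\ge23/40$. Therefore
\[
\min_i|(A^\tau x)_i|\ge(\omega\gamma^n)^\tau\Big(\frac12\Big(\frac{23}{40}\Big)^\tau-\sqrt N\,2^{-\tau}\Big).
\]
Since $23/40>1/2$ and $\omega\gamma^n\ge6$, the right-hand side tends to infinity with $\tau$. For large $\tau$ we obtain $A^\tau x\in X_b$. But $A^\tau x\in C$ by invariance, a contradiction.
\end{proof}

\begin{remark}
Keep $G$ fixed and replace $\gamma$ by a number in $(0,1)$. Then \cite[Theorem 5.5]{JSZ} applies with $\B_i(x_i)=|x_i|$ and gives a function of type $(1,1)$. For each $\gamma>1$, in contrast, the network of Theorem \ref{thm:linear} needs $k=\Omega(N)$ if $M$ is bounded, and $M=2^{\Omega(N)}$ if $k$ is bounded. With polynomially many modes, $k=\Theta(\ln N)$ is necessary and, by Theorem \ref{thm:upper}, sufficient. Since $R$ is arbitrary, the order of the cluster size in Corollary \ref{cor:stable} is optimal however large the safety margin is.
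\end{remark}

\subsection{A Fully Connected Network with the Exact Exponent}
For the linear network, the bases $4^{-d}$ and $\theta$ in the two bounds differ. The second network closes this gap. One of its subsystems stores a schedule that determines which of the others are active.

\begin{theorem}\label{thm:sharp}
Let $0<\theta<\kappa<1$. There is $c>0$ such that, for every sufficiently large $N$, some task for an autonomous interconnection of $N$ subsystems has a sum-type control barrier function of rate $\kappa$, while every $(M,k)$-invariant with $1\le k\le cN$ satisfies
\[
\ln M\ge c\big(N\theta^k+\ln(N/k)\big).
\]
\end{theorem}

\begin{proof}
Choose $\theta<p<p'<\kappa$ and $\delta\in(0,1)$ such that $\gamma:=\kappa(1-\delta)/p'>1$. Put $n=N-1$ and $\beta=1-p/p'$. List the subsets of $[1;n]$ with at most $p'n$ elements as $T_0,\dots,T_{D-1}$. For $x\in\R_{\ge0}^n$, let $\psi(x)$ be the $(\lfloor\delta n\rfloor+1)$-th smallest entry of $x$. The state is $(x,\xi)\in\R_{\ge0}^n\times\N$, and
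\[
x^+=\gamma\,\psi(x)\,\one_{T_{\xi\bmod D}},\qquad\xi^+=\lfloor\xi/D\rfloor.
\]
Let $X_a=[0,1]^n\times\N$ and $X_b=\{(x,\xi):x_1>N\}$. At least $(1-\delta)n$ entries of $x$ are at least $\psi(x)$, so
\[
\sum_ix_i^+\le\gamma p'n\,\psi(x)\le\kappa\sum_ix_i.
\]
Thus $\B_i=x_i$ for $i\le n$, $\B_N=0$, and $\epsilon_i=1$ define a sum-type control barrier function of rate $\kappa$.

Let $C=C_1\cup\dots\cup C_M$ be an $(M,k)$-invariant, and suppose that
\begin{equation}\label{eq:either}
Mk\le p'n\qquad\text{or}\qquad kp^{-k}\ln(M/\beta)\le\delta n.
\end{equation}
Call $z\in\{0,1\}^n$ dense if it has at most $\delta n$ zeros. Then any union of $M$ sets that are $k$-local in $\{0,1\}^n$ and cover all the points $\one_{T_j}$ contains a dense point. In the first case of \eqref{eq:either}, it contains $\one$. Otherwise, the union $T$ of $M$ witnesses for $\one$ would have at most $p'n$ elements, and $\one_T$ would be uncovered. In the second case, Markov's inequality shows that the points $\one_{T_j}$ have total $\Pp_p$-measure at least $\beta$. One of the sets has measure at least $\beta/M$, and Lemma \ref{lem:subcube}(ii) applies.

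We show by induction on $t$ that, for every $\xi\in\N$, there is a dense $z$ with $(\gamma^tz,\xi)\in C$. For $t=0$ take $z=\one$. For the induction step, fix $\xi$ and apply the hypothesis to $D\xi+j$, for each $j\in[0;D-1]$. Since $\psi(\gamma^tz)=\gamma^t$ for every dense $z$, invariance gives
\begin{equation}\label{eq:allT}
(\gamma^{t+1}\one_{T_j},\xi)\in C\qquad\text{for all }j.
\end{equation}
The sets $\{z\in\{0,1\}^n:(\gamma^{t+1}z,\xi)\in C_q\}$ are $k$-local and cover all the points $\one_{T_j}$. One of them therefore contains a dense point, which completes the induction.

For large $N$, the set $\{1\}$ is one of the $T_j$. Taking $t$ large in \eqref{eq:allT} then gives a point of $C\cap X_b$. Hence \eqref{eq:either} is false, that is,
\[
M>p'n/k\qquad\text{and}\qquad\ln(M/\beta)>\delta np^k/k.
\]
If $k\le cN$ with $c$ small enough, the first inequality implies $M\ge\sqrt{N/k}\ge1/\beta$. Thus $2\ln M$ is at least both $\ln(N/k)$ and $\delta np^k/k$. Since $\inf_{k\ge1}(p/\theta)^k/k>0$, the result follows after decreasing $c$.
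\end{proof}

We can now answer Problem \ref{prob}.

\begin{theorem}\label{thm:main}
Let $0<\theta_1<\kappa<\theta_2<1$. There are $c,K>0$ such that, for all sufficiently large $N$ and all $1\le k\le cN$,
\[
c\big(N\theta_1^k+\ln(N/k)\big)\le\ln M^*(N,k,\kappa)\le K\big(N\theta_2^k+\ln(N/k)\big).
\]
In particular, fix $\kappa\in(0,1)$ and $a>0$, and let $k=\lceil a\ln N/\ln(1/\kappa)\rceil$. As $N\to\infty$,
\[
M^*(N,k,\kappa)=
\begin{cases}
\exp\big(N^{1-a+o(1)}\big)&\text{if }a<1,\\
N^{\Theta(1)}&\text{if }a>1.
\end{cases}
\]
\end{theorem}

\begin{proof}
The lower bound follows from Theorem \ref{thm:sharp} and Remark \ref{rem:hybrid}. The upper bound follows from Theorem \ref{thm:upper}, since we may assume $c\le1/2$. For the stated $k$ and fixed $\theta$, the quantity $N\theta^k$ has order $N^{1-a\ln\theta/\ln\kappa}$. If $a<1$, let $\theta_1$ and $\theta_2$ approach $\kappa$. If $a>1$, choose $\theta_2$ so close to $\kappa$ that $N\theta_2^k$ is bounded.
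\end{proof}

\section{Conclusion}
We quantified two extensions of the max-type construction of \cite{JSZ}. Arbitrarily close to the small-gain boundary, there are sparse linear networks on which clusters alone must have linear size and modes alone must be exponentially many. The combination of logarithmic clusters and polynomially many modes, in contrast, certifies every task that has a sum-type control barrier function of a fixed rate $\kappa<1$. The worst-case threshold for the cluster size is asymptotically $\ln N/\ln(1/\kappa)$. For linear networks of bounded degree we have determined the order of this threshold, but not its constant. The composition rule and the sparse interconnection are obtained by probabilistic arguments, and explicit versions are left open.

\end{document}
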